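# A SHORT PROOF OF CONSISTENCY FOR CONSTRAINED MAXIMUM-LIKELIHOOD ESTIMATION IN NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

> Hathaway (1985) showed that maximum likelihood is strongly consistent for a finite mixture of univariate normal distributions when the ratios of the standard deviations are kept above a fixed positive bound which the true parameter satisfies. A self-contained proof of this theorem is obtained from the arithmetic–geometric mean inequality, one integration by parts and the strong law of large numbers.

*AMS subject classifications.* Primary 62F12; secondary 62F10.

*Key words and phrases.* Constrained maximum likelihood, Hellinger distance, normal mixtures, strong consistency.

## 1. Introduction.

Write $\varphi(x;\mu,\sigma)$ for the normal density with mean $\mu$ and standard deviation $\sigma$. For fixed $m\ge1$, let $\Gamma$ be the set of all $\gamma=(\alpha_1,\dots,\alpha_m,\mu_1,\dots,\mu_m,\sigma_1,\dots,\sigma_m)$ with $\alpha_i\ge0$, $\sum_i\alpha_i=1$, $\mu_i\in\mathbb R$ and $\sigma_i>0$. The mixture density and the log-likelihood of observations $x_1,\dots,x_n$ are

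$$p(x;\gamma)=\sum_{i=1}^m\alpha_i\,\varphi(x;\mu_i,\sigma_i),\qquad L_n(\gamma)=\sum_{k=1}^n\log p(x_k;\gamma).$$

For $m\ge2$ the likelihood has no maximum on $\Gamma$ (Day, 1969). Hathaway (1985, Theorem 3.3) proved that its maximizer over

$$\Gamma_c=\{\gamma\in\Gamma \mid \sigma_i\ge c\,\sigma_j\text{ for all }i,j\},\qquad 0<c\le1,$$

is strongly consistent for independent sampling from a member of $\Gamma_c$. His proof uses the general theory of Kiefer and Wolfowitz (1956), extended to nonidentifiable families in the manner of Redner (1981). That theory needs an integrability condition which fails for a single observation, so it is applied to blocks of $m+1$ observations.

Later treatments avoid the blocks by first confining the estimator. For equal variances, Chen (2017) and Liu, Li, Liu and Pu (2019) bound the common scale and then return to the Kiefer–Wolfowitz covering argument. Coretto and Hennig (2025), extending García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2015), confine all the parameters to a compact set. They allow multivariate data and a misspecified model, but assume that $m$ components fit the population strictly better than $m-1$. In these arguments, once the estimator is confined, the log-likelihood must still be controlled uniformly over the remaining parameters.

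Here that second stage is replaced by one elementary inequality, valid for every sample and every parameter. No general consistency theorem, covering argument or truncation is needed, and the true mixture may have zero weights or repeated components. Section 2 bounds the standard deviations from below. Section 3 gives the inequality and the proof of Hathaway's theorem.

## 2. The constraints.

Let $s=s(\gamma)=\min_i\sigma_i$. On $\Gamma_c$ every $\sigma_i$ lies in $[s,s/c]$. The following lemma is where this restriction is used.

**LEMMA 2.1.** *Let $\varepsilon,d>0$. Suppose that $m+1$ intervals (possibly single points) are at distance at least $2d$ from one another, and that each contains at least $\varepsilon n$ of the observations $x_1,\dots,x_n$. Then for all $\gamma\in\Gamma_c$,*

$$\frac1nL_n(\gamma)\le-\log s-\frac{\varepsilon c^2d^2}{2s^2}.\tag{2.1}$$

**PROOF.** Each of the $m$ means is at distance less than $d$ from at most one interval. Some interval is therefore at distance at least $d$ from all the means. On that interval $p(x;\gamma)\le s^{-1}\exp(-c^2d^2/2s^2)$, and everywhere $p(x;\gamma)\le s^{-1}$. Take logarithms and sum over the observations. □

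The right side of (2.1) tends to $-\infty$ as $s\to0$ and as $s\to\infty$. This also yields Hathaway's existence theorem, by his argument.

**THEOREM 2.2.** *If $0<c\le1$ and the sample has at least $m+1$ distinct values, then $L_n$ attains its supremum on $\Gamma_c$.*

**PROOF.** Lemma 2.1, applied to $m+1$ distinct sample points with $\varepsilon=1/n$, shows that $s$, and with it every $\sigma_i$, may be restricted to a compact subinterval of $(0,\infty)$. Moving each mean to the nearest point of $[\min_kx_k,\max_kx_k]$ does not decrease $L_n$. The supremum may thus be taken over a compact subset of $\Gamma_c$, where $L_n$ is continuous. □

No novelty is claimed for this section. The use of $m+1$ separated locations is Hathaway's idea, and preliminary bounds on the scale occur in the later papers cited above.

## 3. Consistency.

Let $\gamma^0$ be the true parameter. Since different parameters can give the same density, consistency is understood as in Hathaway (1985).

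Let $\bar\Gamma_c$ be the closure of $\Gamma_c$ in the compact metrizable space $[0,1]^m\times[-\infty,\infty]^m\times[0,\infty]^m$. Extend $p(x;\gamma)$ to $\bar\Gamma_c$ by omitting each term for which $|\mu_i|=\infty$ or $\sigma_i\in\{0,\infty\}$, and put

$$C=\{\gamma\in\bar\Gamma_c\mid p(\cdot\,;\gamma)=p(\cdot\,;\gamma^0)\}.$$

A sequence *converges to $C$* if each open set containing $C$ contains all but finitely many of its terms. This is convergence to the true parameter in the quotient space in which $C$ is a single point. An estimator is *strongly consistent* if it converges to $C$ with probability one.

Write $g=\sqrt{p(\cdot\,;\gamma)}$ and $g_0=\sqrt{p(\cdot\,;\gamma^0)}$. For $\gamma\in\Gamma$ the Hellinger distance $h(\gamma)$ from the truth is given by

$$h^2(\gamma)=\tfrac12\int(g-g_0)^2\,dx=1-\int g\,g_0\,dx.$$

The device of the proof is to give the observation $x_k$ the weight $1/g_0(x_k)$. Define

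$$G_n(t)=\frac1n\sum_{k:\,x_k\le t}\frac1{g_0(x_k)},\qquad G(t)=\int_{-\infty}^tg_0(x)\,dx,\qquad D_n=\sup_t|G_n(t)-G(t)|.$$

Here $G(\infty)$ is finite, because $g_0\le\sum_i\sqrt{\varphi(\cdot\,;\mu_i^0,\sigma_i^0)}$.

**LEMMA 3.1.** *For all real $x_1,\dots,x_n$ and all $\gamma,\gamma^0\in\Gamma$,*

$$\exp\Big\{\frac{L_n(\gamma)-L_n(\gamma^0)}{2n}\Big\}\le1-h^2(\gamma)+\frac{2mD_n}{\sqrt{s(\gamma)}}.\tag{3.1}$$

**PROOF.** The left side is the geometric mean of the numbers $g(x_k)/g_0(x_k)$. It is at most their arithmetic mean, which is $\int g\,dG_n$. Since $g$ vanishes at $\pm\infty$, integration by parts gives

$$\int g\,dG_n=\int g\,dG-\int(G_n-G)\,g'\,dx\le1-h^2(\gamma)+D_n\int|g'|\,dx.$$

Now $g^2=\sum_{i=1}^mg_i^2$, where $g_i=\sqrt{\alpha_i\varphi(\cdot\,;\mu_i,\sigma_i)}\le g$. Hence $|g'|=|\sum_ig_ig_i'|/g\le\sum_i|g_i'|$. Each $g_i$ rises from zero to a height of at most $s^{-1/2}$ and then falls back to zero. Therefore $\int|g'|\,dx\le2m\,s^{-1/2}$. □

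**THEOREM 3.2.** *Let $0<c\le1$ and $\gamma^0\in\Gamma_c$, and let $x_1,x_2,\dots$ be independent with density $p(\cdot\,;\gamma^0)$. With probability one, every sequence $\gamma^n\in\Gamma_c$ such that*

$$\liminf_{n\to\infty}\frac1n\{L_n(\gamma^n)-L_n(\gamma^0)\}\ge0\tag{3.2}$$

*satisfies $h(\gamma^n)\to0$ and converges to $C$. In particular, any global maximizer $\hat\gamma^n$ of $L_n$ over $\Gamma_c$ is strongly consistent.*

**PROOF.** By the strong law of large numbers, the following hold with probability one.

(a) *$L_n(\gamma^0)/n$ has a finite limit.* Indeed, $|\log p(x;\gamma^0)|$ is bounded by a multiple of $1+x^2$.

(b) *For large $n$, each interval $[3j,3j+1]$, $j=0,\dots,m$, contains at least $\varepsilon n$ observations.* Here $\varepsilon>0$ is half the smallest of the probabilities of these intervals.

(c) *$D_n\to0$.* This is the Glivenko–Cantelli argument. For each $t\le\infty$, $G_n(t)$ is an average of independent, identically distributed variables with mean $G(t)$. Given $r\ge1$, choose $-\infty=t_0<\dots<t_r=\infty$ with $G(t_j)=jG(\infty)/r$. By monotonicity,

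$$D_n\le G(\infty)/r+\max_j|G_n(t_j)-G(t_j)|.$$

The maximum tends to zero almost surely, and $r$ is arbitrary.

Fix a realization satisfying (a)–(c) and a sequence satisfying (3.2). By (a), $L_n(\gamma^n)/n$ is bounded below. By (b) and Lemma 2.1 with $d=1$, there is then a $b>0$ with $s(\gamma^n)\ge b$ for all $n$. Lemma 3.1 gives

$$h^2(\gamma^n)\le1-\exp\Big\{\frac{L_n(\gamma^n)-L_n(\gamma^0)}{2n}\Big\}+\frac{2mD_n}{\sqrt b},$$

so $h(\gamma^n)\to0$ by (3.2) and (c).

It remains to pass from densities to parameters. Suppose that a subsequence of $\gamma^n$ tends to $\gamma^*\in\bar\Gamma_c$. No standard deviation tends to zero. A component whose mean or standard deviation tends to an infinite limit vanishes pointwise, since $\varphi(x;\mu,\sigma)\le\min\{\sigma^{-1},|x-\mu|^{-1}\}$. Thus $p(x;\gamma^n)\to p(x;\gamma^*)$ for every $x$ along the subsequence, and Fatou's lemma gives

$$\int\Big(\sqrt{p(x;\gamma^*)}-g_0(x)\Big)^2dx\le\lim_{n\to\infty}2h^2(\gamma^n)=0.$$

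The integrand is continuous, so $\gamma^*\in C$. Every limit point of $\gamma^n$ in the compact space $\bar\Gamma_c$ therefore lies in $C$, and it follows that $\gamma^n$ converges to $C$.

Finally, by Theorem 2.2, a maximizer $\hat\gamma^n$ exists almost surely for all $n>m$. It satisfies (3.2) because $\gamma^0\in\Gamma_c$. □

A finite normal mixture density determines its mixing distribution (Teicher, 1963). Hence, when the true weights are positive and the pairs $(\mu_i^0,\sigma_i^0)$ are distinct, $C$ consists of the $m!$ relabelings of $\gamma^0$. The theorem then gives ordinary convergence of the suitably relabeled estimates.

The ingredients of Lemma 3.1 have earlier sources. Bounding the Hellinger error of a maximum-likelihood estimate through the square root of the likelihood ratio is the method of van de Geer (1993), who combines it with entropy conditions. The integration by parts is that of Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2).

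The closest argument is that of Pal, Woodroofe and Meyer (2007) for unimodal densities, adapted to two-component log-concave mixtures by Balabdaoui and Doss (2018). They control a truncated logarithm $\log(\eta+p)$ by means of the ordinary empirical distribution, and afterwards let $\eta$ decrease to zero. The contribution here is to place the factor $1/g_0$ in the empirical distribution instead. The function left to integrate is then $\sqrt p$, whose variation is bounded in terms of $m$ and $s$ alone, and no truncation is required.

## 4. Concluding remarks.

The means and weights of $\gamma$ do not enter the error term in (3.1). This is why escaping means, vanishing weights and coinciding components need no separate probabilistic treatment. The space $\bar\Gamma_c$ serves only to restate the conclusion in terms of parameters.

For an exact maximizer the argument gives an explicit bound. Assume the hypothesis of Lemma 2.1 and $\gamma^0\in\Gamma_c$, and let $\hat\gamma=(\alpha,\mu,\sigma)$ maximize $L_n$ over $\Gamma_c$. Multiplying all the $\sigma_i$ by a common positive factor preserves $\Gamma_c$, so the derivative of $L_n$ in that direction vanishes. With $w_{ik}=\alpha_i\varphi(x_k;\mu_i,\sigma_i)/p(x_k;\hat\gamma)$, this gives

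$$n=\sum_{k=1}^n\sum_{i=1}^m w_{ik}\frac{(x_k-\mu_i)^2}{\sigma_i^2}\ge\frac{\varepsilon n\,c^2d^2}{s^2},$$

where the inequality retains only the observations in an interval at distance at least $d$ from all the means. Thus $s\ge cd\sqrt\varepsilon$. Since the left side of (3.1) is at least one,

$$h^2(\hat\gamma)\le2m\,(cd)^{-1/2}\varepsilon^{-1/4}D_n.$$

Independence was used for the limit theorem only to obtain (a)–(c). These also follow from the ergodic theorem, so Theorem 3.2 remains true for a stationary ergodic sequence with marginal density $p(\cdot\,;\gamma^0)$.

Like Hathaway's theorem, the result proved here concerns a correctly specified univariate model with fixed $c$. Bounds $c$ that decrease with the sample size are treated by other methods in Tanaka (2009), whose results are not reproved here.
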